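\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\risk}{\mathfrak R}
\newcommand{\krisk}{\mathfrak R^{\mathrm{known}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

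\title{Instance-Optimal Private Mean Estimation\\ Without Knowing the Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the Euclidean error of $(\eps,\delta)$-differentially private mean estimation on every data domain $K\subset\R^d$ whose orientation is unknown. With $n$ records the optimal error is $\tilde\Theta(\Psi/\eps n)$. Here $\Psi$ is the largest value of $\min\{\|\sum_{v\in T}v\|,\sqrt d\,h(T)\}$ over sets $T\subseteq K$ of at most $\eps n$ points, and $h(T)$ is the least distance from a point of $T$ to the span of the others. One polynomial-time algorithm, which is told nothing about $K$, attains this bound on all domains at once. We draw two further conclusions. First, not knowing the domain increases the optimal error by a factor of at most $\tilde O(d^{1/3})$, and this exponent is tight. Second, the same quantity $\Psi$ gives the optimal excess risk for privately fitting smooth generalized linear models. None of these results makes a distributional assumption.
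\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} is expensive in high dimensions. Releasing the mean of $n$ vectors from the unit ball of $\R^d$ costs error about $\sqrt d/\eps n$, and more accurate releases are open to tracing attacks \cite{BUV14,DSSUV15}. Data rarely fill the ball, however, and one would like to pay only for the shape that they have.

\paragraph{Known and unknown geometry.}
If the records lie in a \emph{known} finite set $K$, the geometric theory of privacy \cite{HT10,NTZ13} tells us how to fit the noise to $K$ almost optimally. For gradients, embeddings and similar data, no useful $K$ is known in advance. Gaucher, Linder, Smith, Ullman and Zakynthinou \cite{GLSUZ26} recently showed that such ignorance has a price. For two families of Gaussians, they proved that the dimension-free error available with a known covariance \cite{DJYZZ24} cannot be reached without it. This leaves the general question behind their work: \emph{which structure can a private algorithm exploit without being told about it, and by how much?}

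\paragraph{Summary of our contributions.}
We answer this question for every domain. We define a geometric quantity $\Psi_m(K)$, where $m=\lfloor\eps n\rfloor$, and show that error $\Omega(\Psi_m(K)/\eps n)$ is necessary even for an algorithm that knows $K$ up to rotation. We then give an algorithm that matches this bound up to logarithmic factors without knowing anything about $K$, including its scale. Table~\ref{tab} gives examples.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Domain (with the origin added), in an unknown basis & Order of $\Psi_m(K)$\\
\midrule
Unit ball & $\min\{m,\sqrt d\}$\\
Points of the unit ball within $w\le1$ of a $k$-dimensional subspace & $\min\{m,\sqrt d,\,k+w\sqrt d\}$\\
Histograms: $k$ orthonormal vectors & $\sqrt{\min\{m,k\}}$\\
Thresholds: $(e_1+\dots+e_j)/\sqrt d$ for $j\le d$ & $\min\{m,d^{1/3}\}$\\
\bottomrule
\end{tabular}
\caption{In each row the optimal error is $\tilde\Theta(\Psi_m(K)/\eps n)$, and the same algorithm attains it. The entries are verified in Section~\ref{sec:examples}.}
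\label{tab}
\end{table}

\subsection{Our results}

\begin{definition}[Differential privacy \cite{DMNS06}]
Write $P\approx_{\eps,\delta}Q$ if every event $W$ has $P(W)\le e^\eps Q(W)+\delta$ and $Q(W)\le e^\eps P(W)+\delta$. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\cA(X)\approx_{\eps,\delta}\cA(X')$ whenever $X'$ is obtained from $X$ by replacing one record.
\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm, $c,C>0$ are absolute constants, and
\[
\tfrac1n\le\eps\le1,\qquad 0<\delta\le\tfrac1{300n},\qquad m=\lfloor\eps n\rfloor,\qquad L=1+\log d,\qquad \Lambda=L^3\log(L/\delta).
\]
A \emph{domain} is a bounded set $K\subset\R^d$ that contains the origin, which plays the role of an empty record. Its radius is $R(K)=\sup_{v\in K}\|v\|$.

\begin{definition}[Risk]
For $X=(x_1,\dots,x_n)$, let $\err(\cA,X)=(\E\|\cA(X)-\frac1n\sum_ix_i\|^2)^{1/2}$. The risks with known and with unknown geometry are
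\[
\krisk(K,n)=\inf_{\cA}\sup_{X\in K^n}\err(\cA,X),\qquad
\risk(K,n)=\inf_{\cA}\sup_{U\in O(d)}\sup_{X\in(UK)^n}\err(\cA,X).
\]
Both infima range over $(\eps,\delta)$-DP algorithms, which may depend on $K$.
\end{definition}

\begin{definition}[The quantity $\Psi$]
For a finite nonempty set $T\subset\R^d$, let
\[
s(T)=\sum_{v\in T}v,\qquad h(T)=\min_{v\in T}\dist\big(v,\Span(T\setminus\{v\})\big),\qquad \psi(T)=\min\big\{\|s(T)\|,\ \sqrt d\,h(T)\big\}.
\]
Define $\Psi_m(K)=\sup\{\psi(T):T\subseteq K,\ 1\le|T|\le m\}$.
\end{definition}

Thus $\psi(T)$ is large when the points of $T$ together move the sum a long way, and none of them is close to a linear combination of the others. Note that $h$ cannot decrease on passing to a subset, and that $R(K)\le\Psi_m(K)\le\min\{m,\sqrt d\}R(K)$.

\begin{theorem}[Main theorem]\label{thm:main}
There is an $(\eps,\delta)$-DP algorithm $\cA^*$, whose only inputs are the dataset, $\eps$ and $\delta$, such that for every domain $K$,
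\[
c\,\frac{\Psi_m(K)}{\eps n}\ \le\ \risk(K,n)\ \le\ \sup_{U\in O(d)}\sup_{X\in(UK)^n}\err(\cA^*,X)\ \le\ C\Lambda\,\frac{\Psi_m(K)}{\eps n}.
\]
It runs in time $\mathrm{poly}(n,d,\log(1/\delta))$ in the real-arithmetic model.
\end{theorem}

This combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. Taking $K$ to consist of the origin and the records of $X$ gives an instance-optimality statement. On \emph{every} dataset, the error of $\cA^*$ is at most $O(\Lambda)$ times the best worst-case error of an algorithm designed for rotated copies of those very records. The factor $\Lambda$ does not depend on $|K|$.

\paragraph{The cost of unknown geometry.}
One can also compare $\cA^*$ with an algorithm that knows $K$ exactly. Theorem~\ref{thm:cost} shows that
\[
\sup_{K\neq\{0\}}\ \frac{\risk(K,n)}{\krisk(K,n)}=\tilde\Theta\big(\min\{\eps n,\ d^{1/3}\}\big).
\]
Spherical Gaussian noise, in contrast, can lose a factor of $\sqrt d$.

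\paragraph{Generalized linear models.}
Theorem~\ref{thm:glm} shows that $\tilde\Theta(\Psi_m(K)/\eps n)$ is also the optimal excess empirical risk for fitting a smooth generalized linear model over the unit ball, when the features lie in an unknown rotation of a domain $K$ of radius one. The upper bound applies to logistic regression, for example.

\paragraph{Scope.}
Our upper bounds lose powers of $\log d$, so they are not literally dimension-free. The benchmark is a worst case over datasets from a domain, and a particular distribution on that domain may be easier. This is why the ratio $d^{1/3}$ is consistent with the larger ratios between Bayes risks in \cite{GLSUZ26}. Our attack recovers their general-covariance theorem (Remark~\ref{rem:gauss}). We do not treat their diagonal model, in which the basis is known.

\subsection{Our techniques}

\paragraph{Lower bound.}
Two ideas come from \cite{GLSUZ26}. Directions that an algorithm has not seen are uniformly random, and an attacker can test the output against the span of all records but one. We apply these ideas to a randomly rotated \emph{fixed} set $T$. An accurate output must put an average coefficient of about one on the records. It therefore has a component of length about $h(T)$ in the direction that a record adds to the span of the others. If that record is deleted, this direction is uniformly random and receives only a $1/\sqrt d$ share of the error. Privacy then forces error $\sqrt d\,h(T)$. No fingerprinting lemma is needed.

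\paragraph{Upper bound.}
Following \cite{BGSUZ21}, we add Gaussian noise whose covariance depends on the data and is never published. The difficulty is to choose this covariance for an arbitrary dataset, possibly with $n\ll d$. The smallest ellipsoid containing the data has a good shape, but one record can change it completely.

We instead minimize the log-volume of an ellipsoid, plus a term that keeps its axes longer than some $r$, plus a small \emph{squared logarithmic} penalty for each record outside it. Under this penalty a single record pulls on the ellipsoid only weakly, while the records together make the objective well curved at its minimum. The minimizer is therefore stable on all pairs of neighboring datasets.

To compare the error with $\Psi$, we use the optimality condition of the ellipsoid to define a determinantal distribution on subsets of the data. After pruning, a sample $T$ has $h(T)>r/2$ and contains each outlying record with probability $\tilde\Omega(\eps)$. If the noise or the discarded mass were large, some subset of such a $T$ would therefore witness a large value of $\Psi$.

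\subsection{Related work}

\paragraph{The geometry of privacy.}
Hardt and Talwar \cite{HT10} began the study of optimal mechanisms for a given domain. For approximate DP, Nikolov, Talwar and Zhang \cite{NTZ13} used enclosing ellipsoids and restricted invertibility to approximate the optimal error for a given $n$ within $\mathrm{polylog}(d,|K|,1/\delta)$; see also \cite{BBNS19}. These algorithms take $K$ as input. Theorem~\ref{thm:main} is the counterpart for an unknown domain. It follows their plan of extracting a hard subset from an ellipsoid, with determinantal sampling \cite{DM21} in place of restricted invertibility.

\paragraph{Adaptive mean estimation.}
The distribution-free estimators of \cite{HLY21,TCKMS22} adapt to the diameter of the data and pay $\sqrt d$ times that diameter. Covariance-aware estimators \cite{BGSUZ21,BHS23,KDH23} use a stable, unpublished covariance, but need $n\gtrsim d$. The privacy of Gaussian samples drawn from a stable covariance is also used in \cite{AKTVZ23}. Our ellipsoid is a regularized M-estimator of scatter \cite{Mar76,OT14}, and the geodesic convexity of such objectives is known \cite{Wie12}. What we add is the choice of penalty, its worst-case stability, and the link to $\Psi$.

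\paragraph{Learning subspaces.}
A subspace can be learned privately when the data lie in it exactly or have a large singular-value gap \cite{SS21,Tsf24,MY26}. Tsfadia \cite{Tsf24} asks how to measure the easiness of a dataset for this task, and applies his estimator to averaging. Our algorithm needs no gap and releases no subspace.

\paragraph{Instance optimality.}
Our benchmark combines the subset-based benchmark of \cite{DKSS23} with the idea of competing against algorithms that know the instance up to a symmetry, as in \cite{VV16}.

\section{Lower bound for mean estimation with unknown geometry}

\begin{theorem}\label{thm:lower}
Every domain satisfies $\risk(K,n)\ge c\,\Psi_m(K)/\eps n$.
\end{theorem}

The main step concerns the rotations of a single dataset. Call a finite set $T$ \emph{aligned} if $h(T)>0$, $|T|\le\lceil d/2\rceil$, and $\ip v{s(T)}\ge0$ for all $v\in T$.

\begin{theorem}[Lower bound for one rotated dataset]\label{thm:trace}
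Let $d\ge200$, let $T=\{v_1,\dots,v_k\}$ be aligned, and write $s=s(T)$ and $h=h(T)$. Let $\cM:(\R^d)^k\to\R^d$ be $(1,\frac1{100k})$-DP. Draw $U$ uniformly from $O(d)$ and put $y=U^\top\cM(Uv_1,\dots,Uv_k)$. With probability at least $4/5$,
\begin{equation}\label{eq:trace}
\|y-s\|\ge\frac{\psi(T)}{18}\qquad\text{and}\qquad \ip ys\le\frac{8\|y\|\,\|s\|^2}{\sqrt d\,h}.
\end{equation}
\end{theorem}

We also need a bound for known domains. It is a variant of the reconstruction and spectral bounds of \cite{DN03,NTZ13}.

\begin{lemma}[Known geometry]\label{lem:known}
If $T\subseteq K$ and $1\le|T|\le m$, then $\krisk(K,n)\ge\sqrt{|T|}\,h(T)/(40\eps n)$. In particular, $\krisk(K,n)\ge R(K)/(40\eps n)$.
\end{lemma}

Two simple observations connect these statements to $\Psi$.

\begin{lemma}[Aligned subsets]\label{lem:aligned}
Let $T\subseteq K$ have $\psi(T)\ge40R(K)>0$. Then $d\ge1600$, and $T$ has an aligned subset $T'$ with $\psi(T)/40\le\|s(T')\|\le\sqrt d\,h(T')/20$.
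\end{lemma}

\begin{proof}
The first claim follows from $\psi(T)\le\sqrt d\,R(K)$. Since $h(T)>0$, the set $T$ is linearly independent, so it splits into two parts of size at most $\lceil d/2\rceil$. One part has a sum of norm at least $\psi(T)/2$. Let $T'$ be an inclusion-minimal subset of that part with $\|s(T')\|\ge\psi(T)/40$. For every $v\in T'$, minimality gives $\|s(T')-v\|<\psi(T)/40\le\|s(T')\|$. Hence $\ip v{s(T')}>0$, and $\|s(T')\|\le\psi(T)/40+R(K)\le\psi(T)/20\le\sqrt d\,h(T')/20$.
\end{proof}

\begin{fact}[Replication]\label{fact:rep}
Let $\ell=\lfloor1/\eps\rfloor\ge1/(2\eps)$ and $k\le m$. Given $k$ records, repeat each $\ell$ times, pad with zero records to length $n$, and run an $(\eps,\delta)$-DP algorithm. The result is $(1,\frac1{100k})$-DP in the $k$ records.
\end{fact}

Indeed, group privacy gives parameters $(1,3\ell\delta)$, and $k\ell\le n$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
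Fix $T\subseteq K$ with $|T|\le m$. If $\psi(T)\le40R(K)$, then Lemma~\ref{lem:known} gives $\risk\ge\krisk\ge c\psi(T)/\eps n$. Otherwise take $T'$ from Lemma~\ref{lem:aligned}, so that $\psi(T')\ge\psi(T)/40$. Given a private $\cA$, let $\cM$ be $n/\ell$ times its replicated version. By Theorem~\ref{thm:trace}, on the replicated dataset built from $UT'$ the error of $\cA$ is at least $\ell\psi(T')/(18n)$ with probability at least $4/5$. So for some $U$ its root mean square error is at least $c\psi(T)/\eps n$.
\end{proof}

\subsection{The tracing attack}

We now prove Theorem~\ref{thm:trace}. Let $Q_i$ be the orthogonal projector onto $\Span(T\setminus\{v_i\})^\perp$, and put $h_i=\|Q_iv_i\|\ge h$ and $w_i=Q_iv_i/h_i$. The test for record $i$ and its weight are
\[
\cT_i(z)=\sqrt{\frac d2}\cdot\frac{|\ip z{w_i}|}{\|Q_iz\|},\qquad \pi_i=\frac{\ip{v_i}s}{\|s\|^2},
\]
with $\cT_i(z)=0$ when $Q_iz=0$. Since $T$ is aligned, $\pi$ is a probability vector. Define $y^{(i)}$ in the same way as $y$, but with the input $Uv_i$ replaced by $0$.

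\begin{lemma}[OUT case]\label{lem:out}
For each $i$, $\E[\cT_i(y^{(i)})^2]\le1$.
\end{lemma}

\begin{proof}
Let $O$ be an orthogonal matrix fixing every $v_j$ with $j\ne i$. Then $UO$ has the same law as $U$ and produces the same input to $\cM$, so $O^\top y^{(i)}$ has the same law as $y^{(i)}$. Thus, when $Q_iy^{(i)}\neq0$, its direction is uniform in the range of $Q_i$. That space contains $w_i$ and has dimension $d-k+1\ge d/2$.
\end{proof}

\begin{lemma}[IN case]\label{lem:in}
If a vector $y$ violates either inequality in \eqref{eq:trace}, then $\sum_i\pi_i\cT_i(y)>5$.
\end{lemma}

\begin{proof}
Suppose that $\sum_i\pi_i\cT_i(y)\le5$. The vectors $w_i/h_i$ form the basis of $\Span(T)$ dual to the $v_i$, so $s=\sum_i\ip s{v_i}w_i/h_i$. Therefore
\[
\frac{\ip ys}{\|s\|^2}=\sum_i\pi_i\frac{\ip y{w_i}}{h_i}\le5\sqrt{\frac2d}\,\max_i\frac{\|Q_iy\|}{h_i}.
\]
Using $\|Q_iy\|\le\|y\|$ gives the second inequality in \eqref{eq:trace}. For the first, let $\alpha=\|y-s\|$. Since $Q_is=Q_iv_i$, we have $\|Q_iy\|\le\alpha+h_i$. Also $5\sqrt{2/d}\le1/2$. Hence
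\[
1-\frac\alpha{\|s\|}\le\frac{\ip ys}{\|s\|^2}\le\frac12+\frac{8\alpha}{\sqrt d\,h},
\]
which gives $9\alpha/\psi(T)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Apply privacy for each fixed $U$ and then average over $U$. For every $x\ge0$,
\[
\Pr[\cT_i(y)^2>x]\le e\Pr[\cT_i(y^{(i)})^2>x]+\tfrac1{100k}.
\]
Integrating over $x\in[0,100k]$ and using Lemma~\ref{lem:out} gives $\E\min\{\cT_i(y)^2,100k\}\le e+1$. Taking $x=100k$ gives $\Pr[\cT_i(y)^2>100k]\le(e+1)/(100k)$. By a union bound and Markov's inequality,
\[
\Pr\Big[\sum_i\pi_i\cT_i(y)^2>25\Big]\le\frac{e+1}{100}+\frac{e+1}{25}<\frac15.
\]
Jensen's inequality and Lemma~\ref{lem:in} finish the proof.
\end{proof}

\begin{remark}[Gaussian data]\label{rem:gauss}
In \cite[Theorem 2.1]{GLSUZ26}, $\mu\sim\cN(0,d^2I)$ and $\Sigma$ is a uniformly random rank-$k$ projector. The law of the sample is then a mixture of uniform rotations of fixed sets $T$. Let $C\le k\le cd$ and $n\le k/2$. With probability $0.99$, the set $T$ is aligned and $\psi(T)\ge\sqrt{dk}/2$. Indeed, $\|\mu\|\approx d^{3/2}$ far exceeds $\|x_i-\mu\|\approx\sqrt k$, and each $x_i$ has unit variance in more than $k/2$ directions orthogonal to the other samples. Theorem~\ref{thm:trace} gives error $\Omega(\sqrt{dk}/n)$, which dominates the sampling error. This recovers their bound, with $n\le k/2$ in place of $n\log n\le ck$.
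\end{remark}

\subsection{The bound for known geometry}

\begin{proof}[Proof of Lemma~\ref{lem:known}]
Assume $h=h(T)>0$, and let $V$ be the matrix whose columns are the points $v_1,\dots,v_k$ of $T$. Draw $b$ uniformly from $\{0,1\}^k$. Apply Fact~\ref{fact:rep} to the records $b_iv_i$, and let $y$ be $n/\ell$ times the output. Put $\alpha^2=\E\|y-Vb\|^2$.

By privacy, any guess of $b_i$ from $y$ is wrong with probability at least $0.99/(1+e)\ge1/4$. By rounding, every estimator $\hat b=\hat b(y)$ therefore has $\E\|\hat b-b\|^2\ge k/16$.

The rows of the pseudoinverse $V^+$ form the dual basis, so $\|V^+\|_F^2\le k/h^2$. Let $\Pi$ project onto the left singular vectors of $V^+$ with singular value at most $4/h$. Then $\tr(I-\Pi)\le k/16$. For $\hat b=\Pi V^+y+\frac12(I-\Pi)\mathbf 1$,
\[
\E\|\hat b-b\|^2=\E\|\Pi V^+(y-Vb)\|^2+\E\|(I-\Pi)(b-\tfrac12\mathbf 1)\|^2\le\frac{16\alpha^2}{h^2}+\frac k{64}.
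\]
Thus $\alpha\ge\sqrt k\,h/20$. Multiplying by $\ell/n$ proves the lemma.
\end{proof}

\section{Upper bound for mean estimation with unknown geometry}

For a dataset $X$, let $\Psi_m(X)$ and $R(X)$ refer to the set of its records.

\begin{theorem}\label{thm:upper}
There is a polynomial-time $(\eps,\delta)$-DP algorithm $\cA^*$ with $\err(\cA^*,X)\le C\Lambda\Psi_m(X)/\eps n$ for every $X\in(\R^d)^n$.
\end{theorem}

We first work with records in the unit ball, and remove this restriction at the end. Set
\[
\eps_0=\frac\eps{9L},\qquad\delta_0=\frac\delta{9L},\qquad q=\Big\lceil48\log\frac{3n}{\delta_0}\Big\rceil,\qquad\eta=\frac{\eps_0}{250\,qL^2}.
\]
Then $1/\eta=O(\Lambda/\eps)$, $8\eta L^2<1$ and $\eta Ln\le m$. Write $\log_+x=\log\max\{1,x\}$. For a parameter $r\ge1/\sqrt d$ and a positive definite matrix $N$, define
\[
F_X(N)=\log\det N+r^2\tr N^{-1}+\frac\eta2\sum_{j=1}^n\big(\log_+(x_j^\top N^{-1}x_j)\big)^2 .
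\]
This function is continuously differentiable. It tends to infinity when an eigenvalue of $N$ tends to $0$ or $\infty$, so it has a minimizer $N_X$. Put
\[
\tau_j=x_j^\top N_X^{-1}x_j,\qquad a_j=\log_+\tau_j,\qquad p_j=\eta a_j/\tau_j,
\]
with $p_j=0$ when $a_j=0$. Setting the derivative with respect to $N^{-1}$ to zero gives
\begin{equation}\label{eq:fixed}
N_X=r^2I+\sum_jp_jx_jx_j^\top .
\end{equation}
In particular $N_X\succeq I/d$, and so $a_j\le L$.

We compare positive definite matrices using $\varrho(N,N')=\|\log(N^{-1/2}N'N^{-1/2})\|_F$. This is a metric, and it is unchanged when both matrices are inverted or rescaled by the same factor \cite[Chapter 6]{Bha07}. The next two lemmas are the core of the proof.

\begin{lemma}[Stability]\label{lem:stable}
The minimizer $N_X$ is unique. All neighboring datasets $X,X'$ in the unit ball satisfy $\varrho(N_X,N_{X'})\le6\eta L^2$.
\end{lemma}

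\begin{lemma}[From the ellipsoid to $\Psi$]\label{lem:geometry}
Let $\Psi=\Psi_m(X)$ and suppose that $r\ge2\Psi/\sqrt d$. Then
\[
\tr N_X\le dr^2+16\Psi^2\qquad\text{and}\qquad\sup_{\|u\|\le1}\ \sum_{j:\,\tau_j>e}|\ip u{x_j}|\le\frac{8\Psi}\eta .
\]
\end{lemma}

We prove them in Sections~\ref{sec:stable} and~\ref{sec:geometry}. They are used in the following subroutine, whose output stays secret.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: $\mathsf{Filter}(X,r)$}
\begin{enumerate}
\item Deterministically compute $\hat N$ with $\varrho(\hat N,N_X)\le\eta$ (Appendix~\ref{app:compute}).
\item Independently draw $g_1,\dots,g_q\sim\cN(0,\hat N^{-1})$ and $\xi\sim\cN(0,\hat N/\eta^2)$.
\item Return $\xi$ and the set $S=\{j:\frac1q\sum_{l=1}^q\ip{g_l}{x_j}^2\le8\}$ of retained records.
\end{enumerate}
\end{minipage}}
\end{center}

Let $\hat\tau_j=x_j^\top\hat N^{-1}x_j$. The statistic in Step 3 has the law of $\hat\tau_j\chi^2_q/q$, so Fact~\ref{fact:lm} gives
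\begin{equation}\label{eq:filter}
\Pr[j\in S]\le e^{-q/16}\ \text{ if }\hat\tau_j>16,\qquad \Pr[j\notin S]\le e^{-q/16}\ \text{ if }\hat\tau_j\le4 .
\end{equation}

A \emph{release rule} maps a list of records and a vector $\xi$ to an output. Call the rule \emph{masking} if the following holds for every $\Sigma\succ0$ and every fixed list. When $\xi\sim\cN(0,\Sigma)$, adding a record $x$ with $x^\top\Sigma^{-1}x\le16\eta^2$ to the list gives an output law that is $(\eps_0/3,\delta_0/9)$-indistinguishable from the original one.

The rule ``add $\xi$ to the sum of the records'' is masking. Under either law, its log-likelihood ratio is at most
\begin{equation}\label{eq:shift}
|x^\top\Sigma^{-1}\xi|+\tfrac12x^\top\Sigma^{-1}x\le4\eta\sqrt{2q}+8\eta^2\le14q\eta
\end{equation}
in absolute value, except with probability $2e^{-q}$.

\begin{lemma}[Privacy]\label{lem:privacy}
Running $\mathsf{Filter}(X,r)$ and applying a masking rule to the retained records and $\xi$ is $(\eps_0,\delta_0)$-DP.
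\end{lemma}

\begin{proof}
Let $X,X'$ differ in record $i$, let $Y$ be their common records, and let $\hat N,\hat N'$ be their matrices from Step 1. Write $\mathcal H(Z,M)$ for the output law when Step 2 uses the matrix $M$, and Step 3 and the rule are applied to the list $Z$. We claim that each step of
\[
\mathcal H(X,\hat N)\approx\mathcal H(Y,\hat N)\approx\mathcal H(Y,\hat N')\approx\mathcal H(X',\hat N')
\]
holds with parameters $(\eps_0/3,\delta_0/9)$. Chaining the three steps then proves the lemma.

Consider the first step. If $\hat\tau_i>16$, then by \eqref{eq:filter} record $i$ is discarded except with probability $e^{-q/16}\le\delta_0/9$. Otherwise, condition on $g_1,\dots,g_q$. The retained lists then differ at most in record $i$, and the masking property applies with $\Sigma=\hat N/\eta^2$. The third step is symmetric.

For the second step, Lemma~\ref{lem:stable} gives $\varrho(\hat N,\hat N')\le8\eta L^2$. By Lemma~\ref{lem:gauss}, the two laws of $(g_1,\dots,g_q,\xi)$ are $(72q\eta L^2,2e^{-q})$-indistinguishable. Both outputs are the same function of this tuple, and $72q\eta L^2\le\eps_0/3$.
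\end{proof}

Let $\mathcal G=\{2^j/\sqrt d:0\le j\le\lceil\log_2\sqrt d\,\rceil+1\}$. This set has at most $3L$ elements.

\begin{lemma}[Accuracy]\label{lem:accuracy}
For every $X$ in the unit ball there is an $r\in\mathcal G$ for which
\[
\mathrm{cost}=\|\xi\|+\sup_{\|u\|\le1}\sum_{j\notin S}|\ip u{x_j}|\qquad\text{satisfies}\qquad(\E\,\mathrm{cost}^2)^{1/2}\le\frac{C(\Psi_m(X)+1)}\eta .
\]
\end{lemma}

\begin{proof}
Let $\Psi=\Psi_m(X)\le\sqrt d$, and take the least $r\in\mathcal G$ with $r\ge2\Psi/\sqrt d$. Then $\sqrt d\,r\le\max\{1,4\Psi\}$. Since $\hat N\preceq e^\eta N_X$, Lemma~\ref{lem:geometry} gives $\E\|\xi\|^2\le C(\Psi+1)^2/\eta^2$.

If $\tau_j\le e$, then $\hat\tau_j\le e^{1+\eta}\le4$. By \eqref{eq:filter}, all such records are retained except with probability $ne^{-q/16}\le n^{-2}$. When they are all retained, the supremum is at most $8\Psi/\eta$ by Lemma~\ref{lem:geometry}. It is always at most $n$.
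\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm $\cA^*$ has three stages. The first and third use the standard mechanisms in Fact~\ref{fact:standard}.
\begin{enumerate}
\item Sort the nonzero records into the bins $2^{j-1}<\|x\|\le2^j$, $j\in\mathbb Z$, and run the stable histogram with parameters $(\eps/3,\delta/3)$. If it reports no bin, output $0$. Otherwise let $\hat R=2^j$ for the largest reported $j$. Replace all records of norm above $\hat R$ by $0$, divide by $\hat R$, and call the result $\tilde X$.
\item For each $r\in\mathcal G$, run $\mathsf{Filter}(\tilde X,r)$ and form $y_r=\sum_{j\in S}\tilde x_j+\xi$.
\item Select $r$ by the exponential mechanism with parameter $\eps/3$ and score $\|y_r-\sum_{j=1}^n\tilde x_j\|$, which has sensitivity $2$. Output $\hat Ry_r/n$.
\end{enumerate}
Privacy follows from Lemma~\ref{lem:privacy} and basic composition. The running time follows from Appendix~\ref{app:compute}.

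For accuracy, write $R=R(X)$ and $\Psi=\Psi_m(X)$. Let $n_j$ be the count of bin $j$, and let $b=O(\log(1/\delta)/\eps)$ be the reporting threshold. The Laplace tail gives
\[
n_j\Pr[\text{bin $j$ is unreported}]^{1/2}\le n_je^{-\eps(n_j-b)_+/12}\le b+12/\eps .
\]
Every record removed in Stage 1 lies in an unreported bin, and every nonempty bin has $2^j<2R$. Summing a geometric series, the total norm removed has root mean square $O(Rb)$.

Now condition on $\hat R$. We have $\hat R<2R$ and $\Psi_m(\tilde X)\le\Psi/\hat R$. The score of $y_r$ is at most the cost in Lemma~\ref{lem:accuracy}, and selection adds $O(\log(3L)/\eps)$ in root mean square. Altogether
\[
n\cdot\err(\cA^*,X)\le C\Big(Rb+\frac{\Psi+R}\eta+\frac{R\log(3L)}\eps\Big).
\]
Since $R\le\Psi$ and $1/\eta=O(\Lambda/\eps)$, the theorem follows.
\end{proof}

\subsection{Stability of the ellipsoid}\label{sec:stable}

Fix $N\succ0$ and a symmetric matrix $H$. Let $N_t=N^{1/2}e^{-tH}N^{1/2}$, so that $\varrho(N,N_1)=\|H\|_F$. Zero records do not affect $F_X$, and we ignore them. Put
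\[
W=r^2N^{-1},\qquad u_j=\frac{N^{-1/2}x_j}{\|N^{-1/2}x_j\|},\qquad\varphi_j(t)=\log(u_j^\top e^{tH}u_j).
\]
Each $\varphi_j$ is a log-moment generating function. It is therefore convex, with $\varphi_j(0)=0$, $|\varphi_j'|\le\|H\|_\op$ and $\varphi_j''\le\|H\|_\op^2$. The function $G(t)=F_X(N_t)$ equals
\begin{equation}\label{eq:G}
G(t)=\log\det N-t\tr H+\tr(We^{tH})+\frac\eta2\sum_j\big(\log(x_j^\top N^{-1}x_j)+\varphi_j(t)\big)_+^2 .
\end{equation}
Every term is convex in $t$. At a minimizer, the convexity is quantitative.

\begin{claim}[Growth at the minimizer]\label{claim:growth}
If $N=N_X$, then $G'(1)\ge\|H\|_F^2\big/\big(3L\max\{1,\|H\|_\op\}\big)$.
\end{claim}

\begin{proof}
First let $\|H\|_\op\le1$, and put $E=e^H-I-H\succeq0$. Since $G'(0)=0$, it suffices to bound from below the increase in the derivative of each term of \eqref{eq:G} between $t=0$ and $t=1$.

For the term $\tr(We^{tH})$, the increase is $\tr(WH(e^H-I))\ge\tr(WE)$, because $x(e^x-1)\ge e^x-1-x$ for all real $x$.

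For a record with $a_j=0$, the increase is nonnegative by convexity. Suppose that $a_j>0$. Write $D=\varphi_j(1)\in[-1,1]$ and $a_j'=(a_j+D)_+$. Convexity gives $\varphi_j'(0)\le D\le\varphi_j'(1)$. The increase, divided by $\eta$, is
\[
a_j'\varphi_j'(1)-a_j\varphi_j'(0)\ \ge\ (a_j'-a_j)D+a_j\big(D-\varphi_j'(0)\big).
\]
Since $|D|\le1\le L$ and $a_j\le L$,
\[
(a_j'-a_j)D\ \ge\ |D|\min\{|D|,a_j\}\ \ge\ \frac{a_j}LD^2\ \ge\ \frac{a_j}L(e^D-1-D).
\]
So the increase is at least
\[
\frac{\eta a_j}L\big(e^D-1-\varphi_j'(0)\big)=\frac{\eta a_j}L\,u_j^\top Eu_j .
\]
Multiplying \eqref{eq:fixed} by $N^{-1/2}$ on both sides gives $W+\eta\sum_ja_ju_ju_j^\top=I$. Adding the bounds for all terms, we obtain
\[
G'(1)\ge\frac1L\tr\Big(\Big(W+\eta\sum_ja_ju_ju_j^\top\Big)E\Big)=\frac{\tr E}L\ge\frac{\|H\|_F^2}{3L},
\]
where we used $e^x-1-x\ge x^2/3$ on $[-1,1]$.

If $\kappa=\|H\|_\op>1$, apply this to $H/\kappa$. By convexity, $G'(1)\ge G'(1/\kappa)\ge\|H\|_F^2/(3L\kappa)$.
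\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Take $N=N_X$. If $N_1$ also minimizes $F_X$, then $G'(1)=0$, and Claim~\ref{claim:growth} gives $H=0$. This proves uniqueness.

Now choose $H$ so that $N_1=N_{X'}$. The derivative of $F_{X'}(N_t)$ vanishes at $t=1$, so $G'(1)$ equals the derivative of $(F_X-F_{X'})(N_t)$ there. This difference consists of two record terms. Since $N_{X'}\succeq I/d$, the derivative of each is at most $\eta L\|H\|_\op$ in absolute value. Claim~\ref{claim:growth} gives
\[
\|H\|_F^2\le6\eta L^2\,\|H\|_\op\max\{1,\|H\|_\op\}.
\]
As $6\eta L^2<1$, this rules out $\|H\|_\op>1$. Hence $\|H\|_F\le6\eta L^2$.
\end{proof}

\subsection{From the ellipsoid to hard subsets}\label{sec:geometry}

\begin{claim}[Determinantal sampling]\label{claim:dpp}
There is a random set $T\subseteq[n]$ such that $\eta a_j/2\le\Pr[j\in T]\le\eta a_j$ for every $j$, and such that each record in $T$ is at distance more than $r/2$ from the span of the other records in $T$.
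\end{claim}

\begin{proof}
For $J\subseteq[n]$, let $X_J$ be the matrix with columns $(x_j)_{j\in J}$. Draw $J$ with probability
\[
P(J)=\frac1Z\det(X_J^\top X_J)\prod_{j\in J}\frac{p_j}{r^2},\qquad Z=\det\Big(I+r^{-2}\sum_jp_jx_jx_j^\top\Big),
\]
where the empty determinant is $1$. These probabilities sum to one by the Cauchy--Binet formula. Regarding $Z$ as a polynomial in the $p_j$ and using \eqref{eq:fixed},
\[
\Pr[j\in J]=p_j\frac{\partial\log Z}{\partial p_j}=p_j\tau_j=\eta a_j .
\]
For $j\notin J_0$, the base-times-height formula for volume gives
\[
P(J_0\cup\{j\})=P(J_0)\cdot\frac{p_j}{r^2}\,\dist\big(x_j,\Span(X_{J_0})\big)^2 .
\]
Sum this over all $J_0\not\ni j$ for which the distance is at most $r/2$. The probability that $j$ belongs to $J$ and lies within $r/2$ of the span of the rest of $J$ is then at most $p_j/4$. Moreover $p_j\le\eta a_j$, since $a_j>0$ implies $\tau_j>1$. Let $T$ be $J$ with all such indices removed.
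\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Draw $T$ as in Claim~\ref{claim:dpp}. Its records are linearly independent, so we may identify $T$ with a set of points. Every nonempty $B\subseteq T$ has $\sqrt d\,h(B)>\sqrt d\,r/2\ge\Psi$. If also $|B|\le m$, the definition of $\Psi$ forces $\|s(B)\|\le\Psi$.

Every signed sum of such a set $B$ is a difference of two subset sums, and so has norm at most $2\Psi$. Choosing the signs according to a vector $u$ with $\|u\|\le1$, or averaging over random signs, gives
\[
\sum_{j\in B}|\ip u{x_j}|\le2\Psi\qquad\text{and}\qquad\sum_{j\in B}\|x_j\|^2\le4\Psi^2 .
\]
We can split $T$ into at most $1+|T|/m$ such sets, and $\E|T|\le\eta Ln\le m$. Taking expectations and using $\Pr[j\in T]\ge\eta a_j/2$,
\[
\eta\sum_ja_j|\ip u{x_j}|\le8\Psi\qquad\text{and}\qquad\eta\sum_ja_j\|x_j\|^2\le16\Psi^2 .
\]
Records with $\tau_j>e$ have $a_j>1$, so the first inequality bounds their contribution. The second inequality, together with \eqref{eq:fixed} and $p_j\le\eta a_j$, bounds the trace.
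\end{proof}

\section{The cost of not knowing the geometry}

\begin{theorem}\label{thm:cost}
Let $d\ge2$ and $\gamma=\min\{m,d^{1/3}\}$. For every domain $K$, every $U\in O(d)$ and every $X\in(UK)^n$,
\[
\err(\cA^*,X)\le C\Lambda\gamma\cdot\krisk(K,n).
\]
Conversely, there is a domain with $\risk(K,n)\ge c\gamma\cdot\krisk(K,n)>0$.
\end{theorem}

\begin{proof}
Put $\Gamma=40\eps n\,\krisk(K,n)$ and $R=R(K)$. Let $T\subseteq K$ have size $k\le m$. By Lemma~\ref{lem:known}, both $R$ and $\sqrt k\,h(T)$ are at most $\Gamma$. Hence $\psi(T)\le kR\le m\Gamma$, and also
\[
\psi(T)\le(kR)^{1/3}\big(\sqrt d\,h(T)\big)^{2/3}=d^{1/3}R^{1/3}\big(\sqrt k\,h(T)\big)^{2/3}\le d^{1/3}\Gamma .
\]
Thus $\Psi_m(K)\le\gamma\Gamma$, and Theorem~\ref{thm:upper} gives the first claim.

For the converse, let $k=\lfloor\gamma\rfloor$, $T=\{e_{k+1}+e_i/\sqrt k:1\le i\le k\}$ and $K=T\cup\{0\}$. Then $\|s(T)\|\ge k$ and $\sqrt d\,h(T)\ge\sqrt{d/k}\ge k$. So $\risk(K,n)\ge ck/\eps n$ by Theorem~\ref{thm:lower}. An algorithm that knows $K$ can release the number of copies of each point of $T$, and the total of these counts, each with Laplace noise of scale $2/\eps$. It uses the total for coordinate $k+1$ and the individual counts for the first $k$ coordinates. This is $\eps$-DP and has error $4/\eps n$.
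\end{proof}

\subsection{Examples}\label{sec:examples}

We verify Table~\ref{tab}. In every row, $1\le\Psi_m\le\min\{m,\sqrt d\}$. For histograms, any $j$ of the vectors have $h=1$ and $\psi=\sqrt j$.

\paragraph{Data near a subspace.}
Let $T$ consist of $j\ge2k$ linearly independent points within $w$ of a $k$-dimensional subspace, and let $\sigma_1\ge\dots\ge\sigma_j$ be their singular values. Then $\sum_{i>k}\sigma_i^2\le jw^2$. By the formula for the dual basis and Cauchy--Schwarz,
\[
\frac j{h(T)^2}\ge\sum_i\sigma_i^{-2}\ge\frac{(j-k)^2}{jw^2}.
\]
So $h(T)\le2w$, and therefore $\Psi_m\le2\max\{k,w\sqrt d\}$. For the lower bound, take the subspace to be $\Span(e_1,\dots,e_k)$. Use up to $m$ of the points $(e_1+e_i)/\sqrt2$ with $2\le i\le k$, or up to $m$ of the points $(e_1+we_i)/\sqrt2$ with $2\le i\le d$. The unit ball is the case $w=1$.

\paragraph{Thresholds.}
Among any $j\ge2$ thresholds, two are within distance $1/\sqrt{j-1}$. Hence $\psi\le\min\{j,\sqrt{d/(j-1)}\}=O(d^{1/3})$. Conversely, $j$ equally spaced thresholds have the form $v_i=\lambda(z_1+\dots+z_i)$, where the $z_i$ are orthonormal and $\lambda^2=\lfloor d/j\rfloor/d\ge1/(2j)$. The vector $z_i-z_{i+1}$, with $z_{j+1}=0$, is orthogonal to every $v_l$ except $v_i$. Thus $h\ge1/(2\sqrt j)$, while $\|s\|\ge j/\sqrt6$. Take $j=\min\{m,\lfloor d^{1/3}\rfloor\}$.

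\section{Learning generalized linear models}

A record is now a pair $(x_i,f_i)$. Here $\|x_i\|\le1$, and $f_i:\R\to\R$ is twice continuously differentiable with $|f_i'|\le1$ and $0\le f_i''\le1$. A learner outputs a point $\theta$ of the unit ball. Its excess risk is
\[
\E\,\mathcal L(\theta)-\min_{\|\theta'\|\le1}\mathcal L(\theta'),\qquad\text{where}\quad\mathcal L(\theta)=\frac1n\sum_if_i(\ip\theta{x_i}).
\]

\begin{theorem}\label{thm:glm}
There is one $(\eps,\delta)$-DP learner such that, for every domain $K$ of radius one, its excess risk is at most $C\Lambda\Psi_m(K)/\eps n$ whenever the features lie in a rotation of $K$. For every such $K$, every $(\eps,\delta)$-DP learner has excess risk at least $c\Psi_m(K)/\eps n$ on some dataset with features in a rotation of $K$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We use objective perturbation \cite{CMS11,KST12} as the release rule. Run $\mathsf{Filter}$ on the features, and let $\theta_r$ be the exact minimizer over the unit ball of $\Phi(\theta)-\ip\xi\theta$, where
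\[
\Phi(\theta)=\sum_{i\in S}f_i(\ip\theta{x_i})-\frac1\eta\sqrt{1-\|\theta\|^2}.
\]

We check that this rule is masking. On the open ball we have $\nabla^2\Phi\succeq I/\eta$, and the radial derivative of $\Phi$ tends to infinity at the boundary. So $\nabla\Phi$ is a diffeomorphism from the open ball onto $\R^d$. If $\xi$ has the Gaussian density $\phi_\Sigma$, the output therefore has density $\phi_\Sigma(\nabla\Phi(\theta))\det\nabla^2\Phi(\theta)$.

Adding a record $(x,f)$ adds $f'x$ to the gradient and $f''xx^\top$ to the Hessian. The determinant changes by a factor in $[1,1+\eta]$. Under either output law, $|f'|\le1$ implies that the logarithm of the Gaussian factor changes by at most the left side of \eqref{eq:shift}. The privacy loss is thus at most $15q\eta\le\eps_0/3$, except with probability $2e^{-q}$. Lemma~\ref{lem:privacy} now applies, since its proof is unchanged when each feature vector carries a loss function.

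Compute $\theta_r$ for every $r\in\mathcal G$. Select one by the exponential mechanism with parameter $\eps/3$ and score $n(\mathcal L(\theta_r)-\mathcal L(0))$, which has sensitivity $2$. The learner is private by composition. If $\theta^*$ minimizes $\mathcal L$, then optimality of $\theta_r$ gives
\[
n\big(\mathcal L(\theta_r)-\mathcal L(\theta^*)\big)\le2\|\xi\|+\frac1\eta+\sum_{i\notin S}|\ip{\theta_r-\theta^*}{x_i}|\le2\,\mathrm{cost}+\frac1\eta .
\]
Selection adds $O(\log(3L)/\eps)$ in expectation. Lemma~\ref{lem:accuracy} and $\Psi_m(K)\ge1$ give the bound.

\emph{Lower bound.} Fix $T\subseteq K$ with $|T|\le m$. Suppose first that $\psi(T)\ge40$. Take $T'$ from Lemma~\ref{lem:aligned} and let $s=s(T')$. Replicate $UT'$ as in Fact~\ref{fact:rep}, and give each record the loss $f(z)=-z$. The excess loss of $\theta$ is $\frac\ell n(\|s\|-\ip\theta{Us})$. By the second inequality in \eqref{eq:trace}, we have $\ip\theta{Us}\le\frac25\|s\|$ with probability at least $4/5$. The excess risk is therefore at least $c\psi(T)/\eps n$ for some $U$.

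If $\psi(T)<40$, choose $v\in K$ with $\|v\|\ge1/2$. Replicate the single record $(v,f)$, where $f(z)=bz$ and $b\in\{-1,1\}$. By privacy, for one value of $b$ we have $b\ip\theta v\ge0$ with probability at least $1/4$. The excess risk is then at least $\ell/(8n)\ge c\psi(T)/\eps n$.
\end{proof}

\appendix

\section{Concentration results and standard mechanisms}

\begin{fact}[{\cite[Lemma 1]{LM00}}]\label{fact:lm}
Let $z_i$ be independent standard Gaussians, let $\lambda_i\ge0$, and put $Z=\sum_i\lambda_i(z_i^2-1)$. For $x>0$, each of the events $Z>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x$ and $Z<-2\|\lambda\|_2\sqrt x$ has probability at most $e^{-x}$.
\end{fact}

\begin{lemma}\label{lem:gauss}
Let $q\ge1$, and suppose that $\varrho(\Sigma_l,\Sigma_l')\le\nu\le1$ for $l=0,\dots,q$. Then $\bigotimes_l\cN(0,\Sigma_l)\approx_{9q\nu,\,2e^{-q}}\bigotimes_l\cN(0,\Sigma_l')$.
\end{lemma}

\begin{proof}
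List the eigenvalues of all the matrices $\Sigma_l^{1/2}\Sigma_l'^{-1}\Sigma_l^{1/2}$ as $e^{b_i}$. Then $|b_i|\le\nu$ and $\sum_ib_i^2\le2q\nu^2$. Under the first law, the log-likelihood ratio is distributed as
\[
\frac12\sum_i(e^{b_i}-1-b_i)+\sum_i\frac{e^{b_i}-1}2(z_i^2-1).
\]
The first term is at most $q\nu$. The coefficients in the second are at most $|b_i|$ in absolute value. Apply Fact~\ref{fact:lm} with $x=q$ to the positive and negative coefficients separately. The second term is then at most $(4\sqrt2+2)q\nu$, except with probability $2e^{-q}$. The other direction is symmetric.
\end{proof}

\begin{fact}[Standard mechanisms]\label{fact:standard}
\leavevmode
\begin{enumerate}
\item (Stable histogram; see \cite{Vad17}.) Add independent Laplace noise of scale $2/\eps'$ to the count of each nonempty bin, and report the bins whose noisy count exceeds $1+2\log(2/\delta')/\eps'$. This is $(\eps',\delta')$-DP.
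\item (Exponential mechanism \cite{MT07}.) Given $k$ candidates whose scores have sensitivity $\Delta$, there is an $\eps'$-DP selection rule such that, for all $x>0$, the selected score exceeds the minimum by more than $2\Delta(\log k+x)/\eps'$ with probability at most $e^{-x}$.
\end{enumerate}
\end{fact}

\section{Computing the ellipsoid}\label{app:compute}

We count exact real operations, including elementary functions and symmetric eigendecompositions.

\begin{lemma}
A matrix $\hat N$ with $\varrho(\hat N,N_X)\le\eta$ can be computed deterministically in $\mathrm{poly}(n,d,1/\eta)$ operations.
\end{lemma}

\begin{proof}
We run gradient descent along the curves of Section~\ref{sec:stable}, starting from $r^2I$.

\emph{A bounded region.} Write the eigenvalues of $N$ as $r^2e^{z_i}$. Then
\[
F_X(N)-d(1+\log r^2)=\sum_i(z_i+e^{-z_i}-1)+\frac\eta2\sum_j\big(\log_+(x_j^\top N^{-1}x_j)\big)^2,
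\]
and every term on the right is nonnegative. Let $\mathcal S$ be the set on which this quantity is at most $n$. Its value at $r^2I$ is at most $\eta nL^2/2<n$. On $\mathcal S$ we have $e^{-z_i}\le2(n+1)$ and $|z_i|\le n+1$. Hence $\mathcal S$ has $\varrho$-diameter at most $D_0=2(n+1)\sqrt d$.

\emph{Descent.} The derivative of the function $G$ in \eqref{eq:G} is locally Lipschitz. While $N_t\in\mathcal S$, we have almost everywhere
\[
G''(t)\le\|H\|_F^2\Big(r^2\tr N_t^{-1}+\eta\sum_j\big(1+\log_+(x_j^\top N_t^{-1}x_j)\big)\Big)\le\beta\|H\|_F^2,
\]
where $\beta=2d(n+1)+n(L+n+2)$. At the current iterate $N$ we have $G'(0)=\tr(AH)$, where
\[
A=W-I+\eta\sum_j\log_+(x_j^\top N^{-1}x_j)\,u_ju_j^\top .
\]
Take $H=-A/\beta$ and move to $N_1$. For $t\le1$, as long as the curve has stayed in $\mathcal S$, we have $G'(t)\le-(1-t)\|A\|_F^2/\beta$. So the curve never leaves $\mathcal S$, and the step lowers $F_X$ by at least $\|A\|_F^2/(2\beta)$.

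By convexity of $G$, the gap $\Delta=F_X(N)-F_X(N_X)$ is at most $D_0\|A\|_F$. Each step therefore lowers the gap by at least $\Delta^2/(2\beta D_0^2)$. After $k$ steps it is at most $2\beta D_0^2/k$.

\emph{From the gap to the distance.} Take $N=N_X$ and $\|H\|_F=\eta$. Claim~\ref{claim:growth}, applied to $tH$, gives $G'(t)\ge t\eta^2/(3L)$ on $[0,1]$. Integrating and using convexity, every matrix at distance at least $\eta$ from $N_X$ has gap at least $\eta^2/(6L)$. So $\lceil13\beta D_0^2L/\eta^2\rceil$ steps suffice.
\end{proof}

\end{document}
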